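# Horizon Dependence and State Dimension in Fully Convex Problems of Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of an autonomous, fully convex problem of Bolza is studied as a function of the horizon, on compact intervals of positive horizons. The Lagrangian obeys the standard growth conditions, the initial cost is coercive, and the terminal cost is finite and independent of the horizon. Without any smoothness or strict convexity, the derivative of the optimal value is shown to have finite $q$-variation, with $q=O(\sqrt{n\log(n+1)})$ in state dimension $n$. Conversely, every primitive of a function of finite $q$-variation is such an optimal value in dimension $O(q^3)$. For almost every shift and tilt of the terminal cost, the derivative has bounded variation.

**Key words:** Bolza problems, Convex analysis, Hamiltonian trajectories, Low-rank matrices, Value functions, $q$-variation

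## 1. Introduction

For a horizon $\tau>0$, consider the problem

$$\mathcal P(\tau)\qquad \text{minimize }\ g(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt+h(x(\tau))$$

over absolutely continuous arcs $x:[0,\tau]\to\mathbb R^n$, and let $p(\tau)$ be its optimal value. Rockafellar [18] proved that full convexity makes $p$ locally Lipschitz continuous and semidifferentiable. We ask how much its derivative can oscillate, and how many state variables it takes to produce a given amount of oscillation.

Our hypotheses are those of [18], except that $h$ may not depend on $\tau$. Some such restriction is needed, since otherwise any $\mathcal C^1$ function of $\tau$ could be added to $p$.

**Basic Assumptions (A).**

(A0) *$g$ is proper, lsc, convex and coercive, meaning $g(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$.*

(A1) *$L$ is proper, lsc and jointly convex.*

(A2) *For some constant $c$, every $x$ admits a $v$ with $L(x,v)<\infty$ and $|v|\le c(1+|x|)$.*

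(A3) *$L(x,v)\ge\theta(\max\{0,|v|-c_1|x|\})-c_2|x|$ for some constants $c_1,c_2$ and some proper, nondecreasing, coercive $\theta$ on $[0,\infty)$.*

(A4) *$h$ is finite and convex on $\mathbb R^n$.*

Fix a nondegenerate compact interval $I\subset(0,\infty)$. For $q\ge1$, a function $e$ on $I$ has *finite $q$-variation* if the sums $\sum_i|e(t_i)-e(t_{i-1})|^q$ are bounded over all partitions of $I$. Let $\mathcal V_q$ be the class of primitives of such functions. Then $\mathcal V_1$ consists of the differences of Lipschitz convex functions, and $\mathcal V_q$ contains $\mathcal C^{1,1/q}$.

Under (A), we show that $p\in\mathcal V_q$ for some $q=O(\sqrt{n\log(n+1)})$ (Theorem 1). This is the main result. We also show that all of $\mathcal V_q$ is obtained with $O(q^3)$ states (Theorem 2). The possible optimal values on $I$ are thereby characterized. The number of states needed for $\mathcal V_q$ lies between the orders $q^2/\log(q+1)$ and $q^3$, a gap that we do not close. Finally, almost every shift and tilt of $h$ puts $p$ in $\mathcal V_1$ (Theorem 3).

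The Hamilton–Jacobi theory behind [18] is due to Rockafellar and Wolenski [19]. Its first-order results have recently been carried to discrete-time and stochastic problems [2, 7]. Further regularity of value functions is known under additional assumptions on the data; see Goebel [11] for convex problems and [5] for Mayer problems. A related inverse question, on diagonal traces of separately convex functions, is treated in [15]. We know of no earlier bound on the oscillation of $p'$ under (A) alone.

We now list the facts to be used. Let

$$H(x,y)=\sup_v\{v\cdot y-L(x,v)\},\qquad V_\tau(\xi)=\inf\Big\{g(x(0))+\int_0^\tau L(x,\dot x)\,dt\ \Big|\ x(\tau)=\xi\Big\}.$$

The Hamiltonian $H$ is finite, concave in $x$ and convex in $y$, hence locally Lipschitz. Each $V_\tau$ is proper, lsc and convex [19, Theorems 2.1, 2.3]. A *Hamiltonian trajectory* is a solution of

$$\dot x\in\partial_yH(x,y),\qquad \dot y\in\partial_x[-H](x,y).\tag{1}$$

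By [19, Theorems 2.4, 6.3], $\eta\in\partial V_\tau(\xi)$ if and only if some such trajectory on $[0,\tau]$ has $y(0)\in\partial g(x(0))$ and ends at $(\xi,\eta)$. In that case $x$ attains $V_\tau(\xi)$. Applying this on subintervals $[0,r]$ gives

$$y(r)\in\partial V_r(x(r)),\qquad \frac{d}{dr}V_r(x(r))=L(x,\dot x)=y\cdot\dot x-H(x,y)\ \text{ a.e.},\tag{2}$$

with $V_r(x(r))$ absolutely continuous. Since $H$ is locally Lipschitz, trajectories ending in a given bounded set have uniformly bounded speed during their last $\delta$ units of time, for some $\delta>0$.

By [18, Theorems 1, 2 and Proposition 3], $p$ is Lipschitz on $I$, and the sets

$$Z(\tau)=\{(\xi,\eta)\mid \eta\in\partial V_\tau(\xi),\ -\eta\in\partial h(\xi)\}\tag{3}$$

are nonempty, convex, compact and uniformly bounded for $\tau\in I$. Their elements satisfy $p(\tau)=V_\tau(\xi)+h(\xi)$.

Below, $C$ denotes an absolute constant, whereas $\kappa$ may depend on $n,g,L,h,I$. Both may change from line to line. We write $p[s,t]=(p(t)-p(s))/(t-s)$.

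## 2. Main Developments

Choose any $(\xi_t,\eta_t)\in Z(t)$ for each $t\in I$, and put

$$B(s,t)=-H(\xi_s,\eta_t),\qquad e(t)=B(t,t).$$

The kernel $B$ pairs the optimal state for one horizon with the optimal costate for another. It encloses the difference quotients of $p$. On short intervals it is also close to a kernel of rank at most $n+1$, however nonlinear $H$ may be.

**Proposition 1** (comparison of horizons). *Assume* (A).

(a) *One has $p'=e$ almost everywhere, and for $s<t$ in $I$,*

$$B(t,s)-\kappa(t-s)\le p[s,t]\le B(s,t)+\kappa(t-s).\tag{4}$$

(b) *For all small $\sigma>0$ and every closed interval $J\subset I$ of length at most $\sigma^2$, there are vectors $u_s,w_t\in\mathbb R^{n+1}$ of norm at most $\kappa$ such that*

$$|B(s,t)-u_s\cdot w_t|\le\kappa\sigma\quad\text{for all } s,t\in J.$$

*Proof.* Let $(x_t,y_t)$ be a trajectory as in (2) that ends at $(\xi_t,\eta_t)$ at time $t$. Fix $\delta\in(0,\min I)$ so that these trajectories have speed at most $\kappa$ on $[t-\delta,t]$.

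Argument for (a). By enlarging $\kappa$, we may suppose $t-s\le\delta$. Write $(x,y)=(x_t,y_t)$. The definition of $H$, together with (1) and (2), gives

$$\eta_s\cdot\dot x-H(x,\eta_s)\ \le\ L(x,\dot x)\ \le\ \frac d{dr}\big[y\cdot(x-\xi_s)\big]-H(\xi_s,y).$$

Convexity of $V_s$ and $h$ gives

$$\eta_s\cdot(x(s)-\xi_s)\le V_s(x(s))-V_s(\xi_s)\le y(s)\cdot(x(s)-\xi_s),$$

$$-\eta_s\cdot(\xi_t-\xi_s)\le h(\xi_t)-h(\xi_s)\le-\eta_t\cdot(\xi_t-\xi_s).$$

Integrate the first chain over $[s,t]$ and add the other two. The result is

$$-\int_s^tH(x(r),\eta_s)\,dr\le p(t)-p(s)\le-\int_s^tH(\xi_s,y(r))\,dr,$$

which implies (4).

The graph of $t\mapsto(\xi_t,\eta_t)$ has at most countably many isolated points. At any other point where $p'$ exists, passing to the limit in (4) along the graph gives $p'=e$.

Argument for (b). Let $c=\min J$ and suppose $\sigma+\sigma^2\le\delta$. For $s,t\in J$ and $r\in[c-\sigma,c]$, define

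$$D(r)=V_r(x_s)-V_r(x_t)-y_t\cdot(x_s-x_t),$$

with all arcs evaluated at $r$. By (2),

$$0\le D\le(y_s-y_t)\cdot(x_s-x_t).$$

Monotonicity of $\partial h$ gives $(\eta_s-\eta_t)\cdot(\xi_s-\xi_t)\le0$, so $D(c)\le\kappa\sigma^2$. Differentiating by means of (2), we find

$$\begin{aligned}\dot D={}&\big[H(x_s,y_t)-H(x_s,y_s)-\dot x_s\cdot(y_t-y_s)\big]\\&+\big[H(x_t,y_t)-H(x_s,y_t)-\dot y_t\cdot(x_s-x_t)\big].\end{aligned}$$

Both brackets are nonnegative by (1), as in the monotonicity calculation of [17]. The mean of the first over $[c-\sigma,c]$ therefore lies in $[0,\kappa\sigma]$. Replacing $x_s,y_s,y_t$ in that bracket by their terminal values, while keeping $\dot x_s$, changes it by at most $\kappa\sigma$. Thus, with $v_s=(x_s(c)-x_s(c-\sigma))/\sigma$,

$$|H(\xi_s,\eta_t)-H(\xi_s,\eta_s)-v_s\cdot(\eta_t-\eta_s)|\le\kappa\sigma.$$

Take $u_s=(e(s)+v_s\cdot\eta_s,\,-v_s)$ and $w_t=(1,\eta_t)$. □

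By (4), the skew part of $B$ is nearly nonnegative above the diagonal. To exploit this we use the factorization norm

$$\|\Omega\|=\min\big\{\max_i|a_i|\,\max_j|b_j|\ \big|\ \Omega_{ij}=a_i\cdot b_j\big\},$$

usually denoted by $\gamma_2$. It dominates the entries, is invariant under transposition, and does not increase on passing to submatrices. By orthogonal projection, the vectors can be taken in $\mathbb R^d$ whenever $\operatorname{rank}\Omega\le d$.

A covering argument would prove the next result with $e^{-Cd}$ in place of $e^{-Ck}$. The improvement comes from the signs. For matrices uniformly close to the $N\times N$ triangular sign matrix, the least rank is known to lie between the orders $\log^2N$ and $\log^3N$; cf. [1]. Here the entries need not be comparable in size, and they may vanish.

The proof borrows three ideas: Gaussian selection of submatrices [20], reduction of covariance at a small cost in entropy [9], and the use of power series in correlation inequalities [6].

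**Proposition 2** (halving an ordered skew matrix). *There are absolute constants $C_0,C$ with the following property. Let $d\ge2$, $k=\lceil C_0\sqrt{d\log d}\,\rceil$ and $\nu>0$. Let $\Omega$ be a skew-symmetric matrix indexed by a finite ordered set $S$, with*

$$\operatorname{rank}\Omega\le d,\qquad\|\Omega\|\le\nu,\qquad \Omega_{ij}\ge-\nu/k\ \text{ for } i<j.$$

*Then some principal submatrix with at least $e^{-Ck}|S|$ indices has norm at most $\nu/2$.*

*Proof.* Normalize $\nu=1$ and write $\Omega_{ij}=a_i\cdot b_j$ with $a_i,b_j$ in the unit ball of $\mathbb R^d$. Put $M=4^k$. If $|S|<M$, a single index suffices. Otherwise discard at most half of $S$ and divide the rest into $M$ consecutive blocks of equal size. We use $J,K$ both for blocks and for their numbers $1,\dots,M$. The constants $C$ in this proof do not depend on $C_0$.

*Step 1: use of the order.* Take any $\bar a_J\in\operatorname{conv}\{a_i\mid i\in J\}$ and $\bar b_J\in\operatorname{conv}\{b_i\mid i\in J\}$. For $J\ne K$, we have $\operatorname{sgn}(K-J)\,\bar a_J\cdot\bar b_K\ge-1/k$. Hilbert's inequality states that the matrix $(1/(K-J))$, with zero diagonal, has operator norm at most $\pi$. Apply it in each coordinate. Since $\sum_{J\ne K}|K-J|^{-1}\le CMk$, we obtain

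$$\sum_{J\ne K}\frac{|\bar a_J\cdot\bar b_K|}{|K-J|}\le\sum_{J\ne K}\frac{\bar a_J\cdot\bar b_K}{K-J}+\frac2k\sum_{J\ne K}\frac1{|K-J|}\le CM.\tag{5}$$

*Step 2: Gaussian weights.* Let $X$ be standard Gaussian in $\mathbb R^d$. For $i\in J$ and $z\in\mathbb R^d$, set

$$\mu_i(z)=\frac{\exp(c_i+\sqrt k\,a_i\cdot z)}{\sum_{j\in J}\exp(c_j+\sqrt k\,a_j\cdot z)}.$$

Choose the $c_j$ to minimize $\mathbb E\log\sum_{j\in J}\exp(c_j+\sqrt k\,a_j\cdot X)$ subject to $\sum_{j\in J}c_j=0$. The objective is at least $\max_jc_j$, so a minimizer exists. The Lagrange condition says that

$$\mathbb E\mu_i(X)=1/|J|.\tag{6}$$

Let $\bar a_J(z)$ and $P_J(z)$ be the mean and covariance of the $a_i$ under these weights. Then $\operatorname{tr}P_J\le1$, and the Jacobian of $\bar a_J$ is $\sqrt k\,P_J$. Define $\mu_i',\bar b_J,Q_J$ in the same way from the $b_i$.

Let $X_\rho=\rho X+\sqrt{1-\rho^2}\,X'$, where $X'$ is an independent copy of $X$, and put

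$$f_{JK}(\rho)=\mathbb E\operatorname{tr}\big(P_J(X)Q_K(X_\rho)\big)\in[0,1],\qquad -1\le\rho\le1.$$

Gaussian integration by parts gives $\frac d{d\rho}\mathbb E[\bar a_J(X)\cdot\bar b_K(X_\rho)]=kf_{JK}(\rho)$. Integrate over $[-1,1]$ and apply (5) at both endpoints:

$$\sum_{J\ne K}\frac1{|K-J|}\int_{-1}^1f_{JK}\le\frac{CM}k.\tag{7}$$

We next pass from these integrals to the values at $0$. By Hermite expansion and Cauchy–Schwarz, $f=f_{JK}$ is a power series whose coefficients have absolute sum at most $1$, because $P_J$ and $Q_K$ have Frobenius norm at most $1$. Its Taylor polynomial $f_m$ of degree $m$ is thus within $2^{-m}$ of $f$ on $[-\frac12,\frac12]$.

The trigonometric polynomial $f_m(\frac12\cos\vartheta)\sin\vartheta$ has degree at most $m+1$. Bound each Fourier coefficient by its $L^1$ norm and evaluate at $\vartheta=\pi/2$. Since $f\ge0$, this gives

$$f(0)\le Cm\int_{-1/2}^{1/2}|f_m|\le Cm\Big(\int_{-1}^1f+2^{-m}\Big).$$

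With $m=\lceil2\log_2k\rceil$, (7) yields

$$\sum_{J\ne K}\frac{f_{JK}(0)}{|K-J|}\le\frac{CM\log k}k.\tag{8}$$

*Step 3: small covariances.* Choose $l$ uniformly from $\{k+1,\dots,2k\}$. Split the blocks into consecutive runs of length $2^l$, and choose a run $R$ uniformly. The expectation of $|R|^{-2}\sum_{J,K\in R}f_{JK}(0)$ is at most

$$2^{-k}+\frac1{kM}\sum_{J\ne K}f_{JK}(0)\sum_{l:\,2^l>|K-J|}2^{-l}\le\frac{C\log k}{k^2},$$

by (8). Fix a run satisfying this bound. Let $P,Q$ be the averages of $\mathbb EP_J(X)$ and $\mathbb EQ_J(X)$ over it. Then $\operatorname{tr}(PQ)\le Ck^{-2}\log k$. For a sufficiently large $C_0$, we therefore have $\sqrt{d\operatorname{tr}(PQ)}<1/32$.

If $P,Q$ are positive definite, some invertible $T$ makes $TPT^{\top}$ and $T^{-\top}QT^{-1}$ equal and diagonal. The squares of the diagonal entries add up to $\operatorname{tr}(PQ)$, so

$$\operatorname{tr}(TPT^\top)\le\tfrac1{32},\qquad\operatorname{tr}(T^{-\top}QT^{-1})\le\tfrac1{32}.\tag{9}$$

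In the semidefinite case, (9) follows by first adding a small multiple of the identity to $P$ and $Q$.

*Step 4: selection of indices.* Under $\mathbb P_0$, let $i$ be uniform on the union of the run, and let $z,z'$ be standard Gaussian, all three independent. Let $J$ be the block of $i$, and put $\ell_i=|J|\mu_i$ and $\ell_i'=|J|\mu_i'$. By (6), $\ell_i(z)\ell'_i(z')$ is the density of a probability $\mathbb P$ relative to $\mathbb P_0$. Define

$$a_i'=T(a_i-\bar a_J(z)),\qquad b_i'=T^{-\top}(b_i-\bar b_J(z')).$$

The $\mathbb P$-expectations of $|a_i'|^2$ and $|b_i'|^2$ are the two traces in (9).

Since $|\nabla\log\ell_i|\le2\sqrt k$, the Gaussian logarithmic Sobolev inequality [12] gives

$$\mathbb E[\ell_i(X)\log\ell_i(X)]\le\tfrac12\mathbb E\big[\ell_i(X)|\nabla\log\ell_i(X)|^2\big]\le2k.$$

As $t\log t\ge-1$, the positive part of $\log\ell_i(z)$ has $\mathbb P$-expectation at most $3k$. The same holds for $\ell_i'(z')$. By Markov's inequality, each of the conditions

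$$|a_i'|\le\tfrac12,\qquad|b_i'|\le\tfrac12,\qquad\ell_i(z)\le e^{24k},\qquad\ell_i'(z')\le e^{24k}$$

fails with $\mathbb P$-probability at most $1/8$. They therefore hold together with $\mathbb P_0$-probability at least $\frac12e^{-48k}$. Fix $z,z',J$ for which they hold on a set $S_1\subset J$ of at least that relative size.

On $S_1\times S_1$, the difference $\Omega_{ij}-a_i'\cdot b_j'$ is a function of $i$ plus a function of $j$. Taking skew parts, we can write

$$\Omega_{ij}=\gamma_j-\gamma_i+\Omega'_{ij},\qquad\|\Omega'\|\le\tfrac14.$$

In particular $|\gamma_j-\gamma_i|\le5/4$. On at least a fifth of $S_1$, the $\gamma_i$ lie within $1/8$ of one constant. On that set the norm of $\Omega$ is at most $\frac18+\frac18+\frac14$. Since $|J|\ge|S|/(2M)$, the set has the required size. □

Once the skew part has been removed, a determinant argument takes over. It is the one used for linear function classes in [21].

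**Proposition 3** (nearly triangular systems). *Fix $d$ and $\kappa$. Suppose that $a_1,\dots,a_N,b_1,\dots,b_N\in\mathbb R^d$ have norm at most $\kappa$, and that*

$$|a_i\cdot b_i|\ge\varepsilon/4,\qquad|a_i\cdot b_j|\le\kappa\varepsilon^2\ \text{ for } j<i.$$

*If $\varepsilon>0$ is small enough in terms of $d$ and $\kappa$, then $N<1/\varepsilon$.*

*Proof.* Otherwise we may take $N=\lceil1/\varepsilon\rceil$. Let $G_i=\varepsilon^3\,\mathrm{Id}+\sum_{j<i}b_jb_j^\top$. Then $a_i\cdot G_ia_i\le2\kappa^2\varepsilon^3$, so Cauchy–Schwarz gives

$$b_i\cdot G_i^{-1}b_i\ge1/(32\kappa^2\varepsilon)\ge1.$$

Hence $\det G_{i+1}\ge2\det G_i$. It follows that $2^N\le(1+N\kappa^2\varepsilon^{-3})^d$, which is false for small $\varepsilon$. □

**Theorem 1** (regularity in the horizon). *There is an absolute constant $C_1$ such that, under* (A), *the restriction of $p$ to any compact interval $I\subset(0,\infty)$ belongs to $\mathcal V_q$ for*

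$$q=C_1\sqrt{n\log(n+1)}.$$

*In fact, $t\mapsto H(\xi_t,\eta_t)$ has finite $q$-variation on $I$ for every choice of $(\xi_t,\eta_t)\in Z(t)$.*

*Proof.* Take $d=2n+2$ and $k$ as in Proposition 2. Let $\varepsilon>0$ be small. Consider $N$ nonoverlapping intervals $[s_i,t_i]\subset I$, numbered from left to right, with $|e(t_i)-e(s_i)|\ge\varepsilon$. We shall prove that

$$N\le\kappa\varepsilon^{-Ck}\tag{10}$$

by thinning this family three times.

First, divide $I$ into at most $\kappa\varepsilon^{-4}$ windows of length at most $\varepsilon^4$. Discard the intervals not contained in a window; there are at most $\kappa\varepsilon^{-4}$ of them. Keep only the most populated window, and in it only every second interval. The retained intervals are then disjoint.

Proposition 1, with $\sigma=\varepsilon^2$, provides a kernel $\tilde B(s,t)=u_s\cdot w_t$ within $\kappa\varepsilon^2$ of $B$ on this window. It satisfies

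$$\tilde B(t,s)-\kappa\varepsilon^2\le p[s,t]\le\tilde B(s,t)+\kappa\varepsilon^2\qquad(s<t).\tag{11}$$

Since $|\tilde B(t_i,t_i)-\tilde B(s_i,s_i)|\ge\varepsilon/2$, each retained interval satisfies

$$|(u_{t_i}-u_{s_i})\cdot w_{t_i}|\ge\varepsilon/4\quad\text{or}\quad|(w_{t_i}-w_{s_i})\cdot u_{s_i}|\ge\varepsilon/4.\tag{12}$$

Keep at least half of them, all satisfying the same alternative.

Second, define

$$\Omega_{ij}=\sum_{r\in\{s_i,t_i\}}\ \sum_{r'\in\{s_j,t_j\}}\big(\tilde B(r,r')-\tilde B(r',r)\big).$$

This matrix is skew-symmetric, of rank at most $d$ and of norm at most $\kappa$. For $i<j$, each of its four terms is at least $-\kappa\varepsilon^2$, by (11). Apply Proposition 2 repeatedly, halving the bound $\nu$ on the norm as long as $\nu/k\ge4\kappa\varepsilon^2$. There are at most $C\log(1/\varepsilon)$ steps, so a fraction at least $\varepsilon^{Ck}$ of the intervals survives.

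On the survivors, $|\Omega_{ij}|\le\kappa\varepsilon^2$, with $k$ now absorbed into $\kappa$. For $i\ne j$, each of the four terms is then at most $\kappa\varepsilon^2$ in absolute value. By (11),

$$|\tilde B(r,r')-p[r,r']|\le\kappa\varepsilon^2\tag{13}$$

whenever $r,r'$ are endpoints of different surviving intervals, in either order.

Third, renumber the survivors by decreasing length. At most $2\varepsilon^{-2}+2$ predecessors of $[s_i,t_i]$ lie within distance $\varepsilon^{-2}(t_i-s_i)$ of it. By greedy coloring, we can keep a fraction at least $1/(2\varepsilon^{-2}+3)$ in which no interval has so close a predecessor. If $r$ is an endpoint of a remaining predecessor, the Lipschitz continuity of $p$ gives

$$|p[s_i,r]-p[t_i,r]|=\frac{t_i-s_i}{|r-s_i|}\,\big|p[s_i,t_i]-p[t_i,r]\big|\le\kappa\varepsilon^2.\tag{14}$$

Under the first alternative in (12), put $a_i=u_{t_i}-u_{s_i}$ and $b_i=w_{t_i}$. Under the second, put $a_i=w_{t_i}-w_{s_i}$ and $b_i=u_{s_i}$. By (12)–(14), Proposition 3 applies, so fewer than $1/\varepsilon$ intervals remain. Accounting for the losses proves (10).

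The function $e$ is bounded. Group its increments over any partition by their dyadic size. Then (10) bounds the sum of their $q$th powers, uniformly in the partition, for every $q>Ck$. Since $k\le C\sqrt{n\log(n+1)}$, the theorem follows. □

For the converse, uniform rectilinear motion supplies all the dynamics needed. The first step is to reverse inequality (4).

**Proposition 4** (realization criterion). *Let $d\ge0$. Suppose that $\varphi,\alpha,\beta:I\to\mathbb R$ and $u,w:I\to\mathbb R^d$ are bounded and satisfy*

$$\varphi(t)-\varphi(s)\le(t-s)\big(\alpha(s)+\beta(t)+u(s)\cdot w(t)\big)\quad\text{for all } s,t\in I.\tag{15}$$

*Then $p=\varphi$ on $I$ for a problem satisfying* (A) *with $n=2d+2$. Its Lagrangian depends only on $d$.*

*Proof.* Write $x=(x_1,x_2,x_3,x_4)\in\mathbb R\times\mathbb R^d\times\mathbb R\times\mathbb R^d$. Let $L(x,v)=x_3$ if $v=(1,x_4,0,0)$, and $L(x,v)=\infty$ otherwise. Then (A1)–(A3) hold, with $c_1=c_2=1$ and $\theta(r)=\max\{0,r-1\}^2$.

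Let $h(x)=R|(x_1,x_2)|$, where $R=\sup_t|(\beta(t),w(t))|$. Choose a closed ball containing all the points

$$x^\tau=(-\tau,-\tau u(\tau),\alpha(\tau),u(\tau)),\qquad\tau\in I.$$

Let $g=\infty$ outside this ball, and on it put

$$g(x)=\sup_{t\in I}\big\{\varphi(t)-tx_3-\beta(t)(x_1+t)-w(t)\cdot(x_2+tx_4)\big\}.$$

Then (A0) and (A4) hold. The arc starting at $x$ costs

$$g(x)+\tau x_3+R|(x_1+\tau,\ x_2+\tau x_4)|.$$

Taking $t=\tau$ in the supremum shows that this is at least $\varphi(\tau)$. For $x=x^\tau$ the cost is

$$\sup_{t\in I}\big\{\varphi(t)-(t-\tau)\big(\alpha(\tau)+\beta(t)+u(\tau)\cdot w(t)\big)\big\},$$

which is at most $\varphi(\tau)$ by (15). □

The next construction reuses the same coordinates at every scale, as in Assouad's embedding [4]. Its correction term comes from the Heisenberg group law. Compare the vertical curves of Hausdorff dimension greater than two in [3].

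**Proposition 5** (kernels with a Hölder lower bound). *For $q\ge1$, there are $d\le Cq^3$ and bounded maps $\gamma:[0,1)\to\mathbb R$ and $U,W:[0,1)\to\mathbb R^d$ such that*

$$F(s,t)=\gamma(s)-\gamma(t)+U(s)\cdot W(t)$$

*is skew-symmetric and satisfies $F(s,t)\ge\frac12(t-s)^{1/q}$ for $s<t$.*

*Proof.* Let $k=\lceil10q\rceil$ and $N=2^k$. Identify $0,\dots,N-1$ with the binary words of length $k$, and assign orthonormal vectors to the nonempty words of length at most $k$.

Let $a_i$ be the sum of the vectors of the prefixes of $i$. To form $b_j$, flip the last bit of each prefix of $j$ and add the corresponding vectors, with sign $+$ if that bit was $1$ and $-$ otherwise. Then $|a_i|^2=|b_j|^2=k$ and $a_i\cdot b_j=\operatorname{sgn}(j-i)$.

By the Johnson–Lindenstrauss lemma [14], the squared norms of any $m\ge2$ vectors are preserved within factors $1\pm\epsilon$ by a linear map into dimension $C\epsilon^{-2}\log m$. Apply this to the vectors $a_i\pm b_j$, with $\epsilon=1/(3k)$. Polarization gives a matrix of rank at most $Ck^3$ whose entries are within $1/3$ of $\operatorname{sgn}(j-i)$. Let $\Omega$ be $3/2$ times its skew part. Then

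$$1\le\Omega(i,j)\le2\ \text{ for } i<j,\qquad\Omega(i,j)=U_i\cdot W_j,$$

with vectors in a dimension $d\le Ck^3$.

Let $t=\sum_{l\ge0}t_lN^{-l-1}$ be the standard expansion of $t$ in base $N$. With $\lambda=1/32$, put

$$U(t)=\sum_l\lambda^lU_{t_l},\qquad W(t)=\sum_l\lambda^lW_{t_l},\qquad\gamma(t)=\sum_{l<m}\lambda^{l+m}\Omega(t_l,t_m).$$

Then $F$ is skew-symmetric, and

$$F(s,t)=\sum_l\lambda^{2l}\Omega(s_l,t_l)+\sum_{l<m}\lambda^{l+m}\big[\Omega(s_l,t_m)-\Omega(t_l,t_m)+\Omega(s_l,s_m)-\Omega(t_l,s_m)\big].$$

For $s<t$, let $j$ be the first place where the digits differ. All terms with $l<j$ vanish, so

$$F(s,t)\ge\lambda^{2j}\Big(1-\frac{2\lambda^2}{1-\lambda^2}-\frac{8\lambda}{(1-\lambda)(1-\lambda^2)}\Big)\ge\tfrac12\,2^{-10j}.$$

Since $t-s\le2^{-kj}$ and $k\ge10q$, this is the asserted bound. □

**Theorem 2** (realization of optimal values). *For every $q\ge1$, there are $n\le Cq^3$ and a Lagrangian $L$ on $\mathbb R^n\times\mathbb R^n$ with the following property. For each $\varphi\in\mathcal V_q$, there are $g,h$ such that* (A) *holds and $p=\varphi$ on $I$.*

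*Proof.* Let $\varphi$ be a primitive of a function $e$ of finite $q$-variation. Let $v(t)$ be the supremum of $\sum|e(t_i)-e(t_{i-1})|^q$ over partitions of $[\min I,t]$. For a large constant $A$, the function $\chi(t)=(v(t)+t)/A$ is strictly increasing from $I$ into $[0,1)$. The oscillation of $e$ between $s$ and $t$ is at most $(A|\chi(t)-\chi(s)|)^{1/q}$.

With $F$ from Proposition 5, it follows for $s,t$ in either order that

$$\varphi(t)-\varphi(s)\le(t-s)\big(e(t)+2A^{1/q}F(\chi(s),\chi(t))\big).$$

This has the form (15), so Proposition 4 applies. □

**Corollary** (characterization and state dimension). *A function on $I$ is the optimal value of a problem satisfying* (A), *in some dimension, if and only if it lies in $\mathcal V_q$ for some finite $q$. Let $n(q)$ be the least number of states sufficient for every member of $\mathcal V_q$. Then*

$$\frac{q^2}{C\log(q+1)}\le n(q)\le Cq^3.$$

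*Proof.* Only the lower bound remains to be shown. Take an increasing sequence of disjoint, nondegenerate closed intervals in $I$. Let $e$ equal $(j\log^2(j+1))^{-1/q}$ on the $j$th interval and $0$ elsewhere. Its primitives lie in $\mathcal V_q$, but in no $\mathcal V_{q'}$ with $q'<q$. By Theorem 1, realizing one of them requires $C_1\sqrt{n\log(n+1)}\ge q$. □

**Example** (two states). The function $e(t)=\sum_{j\ge0}2^{-j}\cos(2^jt)$ has a finite derivative nowhere [13]. Let $\varphi$ be a primitive of $e$. The error estimate for the trapezoidal rule gives

$$\big|\varphi[s,t]-\tfrac12(e(s)+e(t))\big|\le\sum_j\min\{2^{1-j},\,2^j(t-s)^2\}\le C|t-s|.$$

So (15) holds with $d=0$, $\alpha(s)=\frac12e(s)-Cs$ and $\beta(t)=\frac12e(t)+Ct$. Already for $n=2$, then, $p$ can be $\mathcal C^1$ on $I$ with a nowhere differentiable derivative.

Such behavior is exceptional with respect to the natural parameters of the terminal cost. To see this we use Minty's parametrization [16], which was applied to generic properties of convex programs in [8].

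**Theorem 3** (generic regularity). *Assume* (A). *For $\pi=(\pi_1,\pi_2)\in\mathbb R^n\times\mathbb R^n$, let $p_\pi$ and $Z_\pi$ correspond to the terminal cost $h(\xi-\pi_1)-\pi_2\cdot\xi$. For almost every $\pi$, every selection of $Z_\pi$ has bounded variation on $I$, and $p_\pi\in\mathcal V_1$.*

*Proof.* Let $\Gamma=\{(\xi,\eta)\mid-\eta\in\partial h(\xi)\}$, so that $Z_\pi(\tau)=\operatorname{gph}\partial V_\tau\cap(\Gamma+\pi)$. By Minty's theorem, the map $\xi+\eta$ on $\operatorname{gph}\partial V_\tau$ and the map $\xi-\eta$ on $\Gamma$ have nonexpansive inverses $m_\tau$ and $m$, defined on all of $\mathbb R^n$.

The second component of $m_\tau(\zeta)$ is the gradient at $\zeta$ of the Moreau envelope $\min_\xi\{V_\tau(\xi)+\frac12|\xi-\zeta|^2\}$. By the final corollary of [18], this envelope is $\mathcal C^1$ in $(\tau,\zeta)$. Hence $m_\tau(\zeta)$ is jointly continuous.

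Let $(t,\zeta)$ range over a compact set, and let $s<t$ be close to $t$. Following a trajectory backward from $m_t(\zeta)$ gives a point $m_s(\tilde\zeta)$ within $\kappa(t-s)$ of it. Then $|\tilde\zeta-\zeta|\le\kappa(t-s)$, and so $|m_t(\zeta)-m_s(\zeta)|\le\kappa(t-s)$. Therefore

$$\Psi(\tau,\zeta,\zeta')=m_\tau(\zeta)-m(\zeta')$$

is locally Lipschitz from $(0,\infty)\times\mathbb R^{2n}$ to $\mathbb R^{2n}$. By the coarea formula [10, 3.2.11], almost every fiber $\Psi^{-1}(\pi)$ has locally finite one-dimensional Hausdorff measure $\mathcal H^1$.

Fix such a $\pi$, and let $S$ be the part of its fiber over $I$. The slice of $S$ at $\tau$ is the image of $Z_\pi(\tau)$ under

$$(\xi,\eta)\mapsto(\xi+\eta,\ \xi-\eta-\pi_1+\pi_2),$$

a map that multiplies distances by $\sqrt2$. Thus $S$ is compact and has nonempty convex slices. Its part over any closed subinterval is consequently connected, and so has $\mathcal H^1$-measure at least its diameter.

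For any partition of $I$, each point of $S$ lies in at most two such parts. Every selection of $Z_\pi$ therefore has variation at most $2\mathcal H^1(S)<\infty$. Since $H$ is locally Lipschitz, Proposition 1(a) gives $p_\pi\in\mathcal V_1$. □
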